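# A Short Proof of the Finite-Sample Robustness Bound for Noisy Invariant Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear probe can be protected against spurious correlations by removing the directions in which paired examples differ. Bai et al. showed that this method, GRIT, keeps the excess of test over training log loss at $O(1/\sqrt{k})$ when it is given $k$ noisy pairs. We prove their theorem from first principles in about a page. The argument rests on a triangle inequality, a scalar moment generating function, and one random test vector. It needs no Davis–Kahan theorem, no imported concentration inequality, and no covering net. It also gives an explicit constant, removes a logarithmic factor, and dispenses with the hypothesis that $k$ is at least the feature dimension.

## 1 Introduction

A predictor fitted on frozen features may rely on patterns that disappear at test time. Pairs of inputs that agree in content and differ in a nuisance attribute reveal such patterns. Geometric Robustness via Invariant Training (GRIT) computes the leading principal directions of the pair differences and fits a predictor orthogonal to them. The main result of Bai et al. [2026a], their Theorem 2, bounds the test risk of this predictor when the pairs are finitely many and noisy.

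Existing proofs assemble several general tools. The original one combines the Davis–Kahan theorem [Davis and Kahan, 1970], the matrix Bernstein inequality [Tropp, 2015], and a covariance estimation theorem [Vershynin, 2018]. A later treatment [Bai et al., 2026b] splits the covariance error into two matrices, applies Hoeffding's and Bernstein's inequalities over a net, and then uses a projector perturbation lemma. (Section A compares the proofs and credits the ideas used here.)

This leads to a question: **How little machinery suffices to prove the GRIT guarantee at full strength?**

Three observations shorten the argument. First, the risk depends on the estimated subspace only through the spurious component of the predictor, which a triangle inequality controls. Second, that component is never longer than the predictor. The theorem is therefore automatic for large deviations, and only the Gaussian part of the tail needs to be studied. Third, a quadratic form is comparable to its maximum on a $4^{-d}$ fraction of the unit ball, so one random vector can do the work of a net. We obtain the following:

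- A self-contained proof of the theorem for both log loss and squared loss (Sections C.1–C.4).
- A bound with an explicit constant, valid for every $k$, with $d+\log(1/\eta)$ in place of $d\log(2d/\eta)$.
- A rescaling of the same proof that also yields the sharper guarantee of Bai et al. [2026b].

## 2 Problem Setup

We work in the model of Bai et al. [2026a], with features $z=\phi(x)\in\mathbb R^d$ and labels $y$. Norms are Euclidean for vectors and spectral for matrices. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order.

**Geometric Structure and Distribution Shifts.** Only the spurious part of a feature vector may change its behavior at test time.

**Assumption 1** (Subspace Decomposition). *There is a direct sum $\mathbb R^d=\mathcal S_{\rm core}\oplus\mathcal S_{\rm sp}$, not necessarily orthogonal, with $m:=\dim\mathcal S_{\rm sp}\ge1$.*

We write $z=z_{\rm core}+z_{\rm sp}$ accordingly. The symbol $\Pi$ denotes the *orthogonal* projector onto $\mathcal S_{\rm sp}$.

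**Assumption 2** (Spurious Shift). *The pair $(z_{\rm core},y)$ has the same law under $\mathbb P_{\rm train}$ and $\mathbb P_{\rm test}$.*

**Definition 1** (Shift Strength). *Draw $(z,y)\sim\mathbb P_{\rm train}$. Given $(z_{\rm core},y)$, let $(z_{\rm sp},z'_{\rm sp})$ follow a coupling of the training and test conditional laws of the spurious part. Put*
$$\Delta:=z'_{\rm sp}-z_{\rm sp},\qquad \lambda_1^{\rm te}:=\|\mathbb E\,\Delta\Delta^\top\|.$$

Bai et al. choose an optimal transport coupling. Any coupling with $\lambda_1^{\rm te}<\infty$ will do here.

**Observation Model.** The learner sees $\mathcal S_{\rm sp}$ through $k$ pair differences $\delta_i=\phi(x_i)-\phi(x_i')$.

**Assumption 3** (Noisy Invariant Pairs). *We have $\delta_i=v_i+\xi_i$, where:*

1. *The signals $v_1,\dots,v_k$ are deterministic and span $\mathcal S_{\rm sp}$.*
2. *The noises $\xi_i$ are independent, centered, and sub-Gaussian with parameter $\sigma$, meaning that $\mathbb E\,e^{u^\top\xi_i}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^d$.*
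3. *The noises are isotropic, meaning that each $\mathbb E\,\xi_i\xi_i^\top$ is a multiple of $I$.*

Remark 1 covers other conventions. Define
$$\Sigma_k:=\frac1k\sum_{i=1}^k v_iv_i^\top,\qquad \tilde\Sigma_k:=\frac1k\sum_{i=1}^k\delta_i\delta_i^\top,\qquad E:=\tilde\Sigma_k-\mathbb E\tilde\Sigma_k .$$
The range of $\Sigma_k$ is $\mathcal S_{\rm sp}$, and its smallest positive eigenvalue is $g:=\lambda_m(\Sigma_k)$. By isotropy, $\mathbb E\tilde\Sigma_k=\Sigma_k+\tau^2I$ for some $\tau\ge0$.

## 3 The GRIT Constraint

Let $q_1,\dots,q_d$ be an orthonormal eigenbasis of $\tilde\Sigma_k$, ordered by decreasing eigenvalue, with ties broken arbitrarily. GRIT with rank $r$ minimizes the empirical training loss over vectors $w$ orthogonal to $q_1,\dots,q_r$.

Call $w$ **admissible** if it is orthogonal to $q_1,\dots,q_m$. Every GRIT predictor with $r\ge m$ is admissible. Our bounds hold for all admissible vectors at once, so both $w$ and $r\ge m$ may depend on the data.

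The losses are $\ell_{\rm LL}(a,y)=\log(1+e^{-ya})$, with $y\in\{-1,1\}$, and $\ell_{\rm SE}(a,y)=(a-y)^2$. We write $R^{\rm LL}_{\rm train}(w)=\mathbb E_{\rm train}\,\ell_{\rm LL}(w^\top z,y)$ for the population risk of a fixed $w$, and define the other three risks in the same way.

## 4 Theoretical Guarantees

We bound the risk by $\|\Pi w\|$, then bound $\|\Pi w\|$ by $\|E\|$, and finally estimate $\|E\|$. All proofs are in Section C.

**Error Decomposition.** A spurious shift acts on a predictor only through $\Pi w$.

**Lemma 1** (Risk Transfer). *Under Assumptions 1 and 2, every $w\in\mathbb R^d$ satisfies*
$$R^{\rm LL}_{\rm test}(w)\le R^{\rm LL}_{\rm train}(w)+\sqrt{\lambda_1^{\rm te}}\,\|\Pi w\|,\qquad R^{\rm SE}_{\rm test}(w)\le 2R^{\rm SE}_{\rm train}(w)+2\lambda_1^{\rm te}\|\Pi w\|^2 .$$

The next bound holds for every realization of the noise, however large.

**Lemma 2** (Structural Bound). *Under Assumption 3, every admissible $w$ satisfies $g\,\|\Pi w\|\le2\|E\|\,\|w\|$.*

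**Finite-Sample Analysis.** It is enough to control deviations of $E$ up to the size of the signal. In that range the tail is Gaussian.

**Lemma 3** (Covariance Deviation). *Let $v_1,\dots,v_k$ be any deterministic vectors, and let the noises satisfy part 2 of Assumption 3 with $\sigma>0$. Put $b^2:=\lambda_1(\Sigma_k)+\sigma^2$. For $0<t\le b^2$,*
$$\mathbb P(\|E\|>t)\le 2\cdot4^d\exp\Big(-\frac{kt^2}{4096\,\sigma^2b^2}\Big).$$

**Theorem 1** (Finite-Sample Generalization Bound). *Suppose Assumptions 1–3 hold. For $\eta\in(0,1)$, put*
$$\varepsilon:=192\,\frac{\sigma\sqrt{\lambda_1(\Sigma_k)+\sigma^2}}{g}\sqrt{\frac{d+\log(1/\eta)}{k}} .$$
*With probability at least $1-\eta$, every admissible $w$ satisfies $\|\Pi w\|\le\varepsilon\|w\|$, and hence*
$$R^{\rm LL}_{\rm test}(w)\le R^{\rm LL}_{\rm train}(w)+\|w\|\sqrt{\lambda_1^{\rm te}}\;\varepsilon,\qquad R^{\rm SE}_{\rm test}(w)\le 2R^{\rm SE}_{\rm train}(w)+2\|w\|^2\lambda_1^{\rm te}\,\varepsilon^2 .$$

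Since $d+\log(1/\eta)\le2d\log(2d/\eta)$ and $192\sqrt2<272$, we have
$$\varepsilon\le272\,\frac{\sigma^2+\sigma\sqrt{\lambda_1(\Sigma_k)}}{\lambda_m(\Sigma_k)}\sqrt{\frac{d\log(2d/\eta)}{k}} .$$
Theorem 1 therefore contains Theorem 2 of Bai et al. [2026a] and its squared-loss version, their equation (73), with $C=272$. In their notation, $m=d_{\rm sp}$ and $\sigma=\sigma_\xi$. Their hypothesis $k\ge d$ is not needed. We have not tried to optimize the constant.

## 5 Extensions

Neither extension is used in the proof of Theorem 1.

**Extension 1: Dependence on the Weakest Signal Only.** Shrinking the strong signal directions, in the analysis alone, removes $\lambda_1(\Sigma_k)$ from the bound. No further probability estimate is required.

**Theorem 2** (Bound without a Condition Number). *Theorem 1 remains true with $\varepsilon$ replaced by*
$$\varepsilon_*:=192\sqrt{\frac{\sigma^2}{g}+\frac{\sigma^4}{g^2}}\;\sqrt{\frac{d+\log(1/\eta)}{k}} .$$

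This rate is known. Cai and Zhang [2018] obtain it in expectation for noise with i.i.d. entries, together with a minimax lower bound. Bai et al. [2026b] state it for GRIT, with an additional term of order $(\sigma^2/g)(d+\log(1/\eta))/k$.

**Extension 2: Comparison with an Invariant Predictor.** Let $P_r:=\sum_{j\le r}q_jq_j^\top$, and suppose that $L:=\|\mathbb E_{\rm train}\,zz^\top\|^{1/2}$ is finite.

**Corollary 3** (Oracle Inequality). *On the event of Theorem 2, let $r\ge m$, let $w_r$ minimize $R^{\rm LL}_{\rm train}$ subject to $P_rw=0$, and let $w^*$ be any vector orthogonal to $\mathcal S_{\rm sp}$. Then*
$$R^{\rm LL}_{\rm test}(w_r)\le R^{\rm LL}_{\rm train}(w^*)+L\|(P_r-P_m)w^*\|+\Big(L\|w^*\|+\sqrt{\lambda_1^{\rm te}}\,\|w_r\|\Big)\varepsilon_* .$$

This is the form of the sufficient-rank theorem of Bai et al. [2026b]. They also let the core marginal change, and account for this by the risk difference between the test law and a "bridge" law satisfying Assumption 2. Applying Corollary 3 to the bridge law and adding that difference gives their bound.

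## A Expanded Related Works

**Proofs of the GRIT bound:** The model, the theorem, and the coupling behind Lemma 1 are due to Bai et al. [2026a]. Their route through Davis–Kahan is standard for PCA; see, for example, Vaswani and Narayanamurthy [2017]. The closest proof to ours is that of Bai et al. [2026b], which already attains $d+\log(1/\eta)$ for all $k$. Our contribution is the shorter argument. All three proofs use a bound on $\|E\|$, and they differ as follows.

| Step | Bai et al. [2026a] | Bai et al. [2026b] | This paper |
|---|---|---|---|
| Error matrices bounded | Two | Two | One |
| Concentration results imported | Matrix Bernstein, covariance estimation | Hoeffding, scalar Bernstein | None |
| Uniformity over directions | Inside the imported results | Net and union bound | One random vector |
| Deviation terms tracked | $k^{-1/2}$ and $k^{-1}$ | $k^{-1/2}$ and $k^{-1}$ | $k^{-1/2}$ |
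| From $E$ to the predictor | Subspace distances, Davis–Kahan | Projector perturbation lemma | Dimension count, triangle inequality |

**Subspace perturbation:** Lemma 2 is a familiar residual argument from low-rank approximation, of the kind used by Achlioptas and McSherry [2007]. Its dimension count is the usual proof of Weyl's inequality. The weighting in the proof of Theorem 2 comes from Wahl [2019] and Jirak and Wahl [2022]. Proposition 1 of the latter paper bounds the Hilbert–Schmidt projector error by this weighted perturbation, with a rank factor. Section C.5 proves directly the spectral-norm bound needed here, which has no such factor.

**Concentration by averaging:** Averaging over test vectors in place of a supremum is an established idea. It appears in Barvinok [2002], in the variational approach of Zhivotovskiy [2024], and in the averaged moment generating function of Liu et al. [2025]. We use a crude version that needs only the scaling of volume, the same fact that underlies covering bounds. The Gaussian integral and the power series comparison in Section C.3 are textbook devices [Vershynin, 2018, Chapter 2; Wainwright, 2019, Chapter 2].

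## B Remarks

**Remark 1** (Noise Conventions). The coordinates of $\xi_i$ may be dependent, the $\xi_i$ may have different laws, and their variances need not equal $\sigma^2$. If the signals are random and Assumption 3 holds given the signals, the results hold conditionally. If the sub-Gaussian parameter is instead defined as a bound on the $\psi_2$ norms of the unit marginals, part 2 of Assumption 3 holds with an absolute multiple of that bound [Vershynin, 2018, Proposition 2.5.2]. Only the constants change.

**Remark 2** (Very Small Failure Probabilities). Equation (66) of Bai et al. [2026a] applies a Bernstein inequality for bounded matrices to unbounded ones and omits its second term. Their equation (67) gives the sample noise covariance a Gaussian tail. This cannot hold for all $\eta$, since for Gaussian noise a diagonal entry is a scaled chi-squared variable. Theorem 1 shows that their conclusion nevertheless holds for every $\eta\in(0,1)$. The heavier tail begins only where $\varepsilon>1$, and there the conclusion needs no concentration.

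## C Proofs

### C.1 Proof of Lemma 1

By Assumption 2, $(z_{\rm core},y)$ has its test law. Given this pair, $z'_{\rm sp}$ has its test conditional law. Thus $(z+\Delta,y)\sim\mathbb P_{\rm test}$. Since $\Delta=\Pi\Delta$,
$$\mathbb E(w^\top\Delta)^2=(\Pi w)^\top\,\mathbb E[\Delta\Delta^\top]\,(\Pi w)\le\lambda_1^{\rm te}\|\Pi w\|^2 .$$
Put $a=w^\top z$ and $c=w^\top\Delta$, and take expectations in
$$\ell_{\rm LL}(a+c,y)\le\ell_{\rm LL}(a,y)+|c|,\qquad \ell_{\rm SE}(a+c,y)\le2\ell_{\rm SE}(a,y)+2c^2 .$$
Together with $\mathbb E|c|\le(\mathbb Ec^2)^{1/2}$, this gives both claims. ∎

### C.2 Proof of Lemma 2

If $m=d$, then $w=0$, so assume $m<d$. The matrix
$$A:=\tilde\Sigma_k-\tau^2I=\Sigma_k+E$$
has the ordered eigenbasis $q_1,\dots,q_d$. All its eigenvalues are at least $-\|E\|$, because $\Sigma_k\succeq0$.

The kernel of $\Sigma_k$ has codimension $m$, so it contains a unit vector $x\in\operatorname{span}(q_1,\dots,q_{m+1})$. Hence
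$$\lambda_{m+1}(A)\le x^\top Ax=x^\top Ex\le\|E\|.$$
An admissible $w$ is therefore a combination of eigenvectors of $A$ with eigenvalues in $[-\|E\|,\|E\|]$. It follows that
$$g\,\|\Pi w\|\le\|\Sigma_kw\|\le\|Aw\|+\|Ew\|\le2\|E\|\,\|w\| .\qquad∎$$

### C.3 Proof of Lemma 3

Dividing every $\delta_i$ by $\sigma$ and $t$ by $\sigma^2$, we may assume $\sigma=1$.

**Step 1: A fixed test vector.** Fix $u$ with $\|u\|\le1$, and put $a_i=u^\top v_i$ and $\zeta_i=u^\top\xi_i$. Then
$$k\,u^\top Eu=\sum_{i=1}^kY_i,\qquad Y_i:=2a_i\zeta_i+\zeta_i^2-\mathbb E\zeta_i^2 .$$
Let $G$ be an independent standard normal variable. Integrating in the two possible orders gives
$$\mathbb E\,e^{\zeta_i^2/4}=\mathbb E\,e^{G\zeta_i/\sqrt2}\le\mathbb E\,e^{G^2/4}=\sqrt2 .$$
For $|c|\le1$ and $x\ge0$, comparing power series shows that $e^{cx}\le1+cx+c^2(e^x-1)$. Let $|s|\le1/8$, and take $c=8s$ and $x=\zeta_i^2/4$. This gives
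$$\mathbb E\,e^{2s\zeta_i^2}\le1+2s\,\mathbb E\zeta_i^2+64(\sqrt2-1)s^2\le\exp\big(2s\,\mathbb E\zeta_i^2+32s^2\big).$$
By Cauchy–Schwarz,
$$\mathbb E\,e^{sY_i}\le\big(\mathbb E\,e^{4sa_i\zeta_i}\big)^{1/2}\big(\mathbb E\,e^{2s(\zeta_i^2-\mathbb E\zeta_i^2)}\big)^{1/2}\le e^{4s^2a_i^2+16s^2}.$$
The $Y_i$ are independent and $\sum_ia_i^2\le k\lambda_1(\Sigma_k)$, so $\mathbb E\,e^{sk\,u^\top Eu}\le e^{16ks^2b^2}$. The values $s=\pm t/(256b^2)$ are allowed because $t\le b^2$. Markov's inequality at these two values yields
$$\mathbb P\big(|u^\top Eu|>t/8\big)\le2\exp\Big(-\frac{kt^2}{4096\,b^2}\Big).\tag{1}$$

**Step 2: A random test vector.** Let $U$ be uniform in the unit ball and independent of $E$. For a given $E$, choose a unit vector $p$ with $|p^\top Ep|=\|E\|$. The points $u=(3p+x)/4$ with $\|x\|\le1$ fill a $4^{-d}$ fraction of the unit ball, and each satisfies
$$|u^\top Eu|=\frac{|9\,p^\top Ep+6\,p^\top Ex+x^\top Ex|}{16}\ge\frac{9-6-1}{16}\|E\|=\frac{\|E\|}8 .$$
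Conditioning on $E$ therefore gives
$$4^{-d}\,\mathbb P(\|E\|>t)\le\mathbb P\big(|U^\top EU|>t/8\big).$$
Conditioning on $U$ instead bounds the right side by (1). ∎

### C.4 Proof of Theorem 1

If $\sigma=0$, then $E=0$ almost surely, and Lemma 2 gives $\Pi w=0$. If $\varepsilon\ge1$, then $\|\Pi w\|\le\varepsilon\|w\|$ holds for every $w$.

In the remaining case, put $t=g\varepsilon/2$. Then $0<t\le g\le b^2$, so Lemma 3 applies. Since $96^2/4096=9/4$ and $2\cdot4^d\le8^d\le e^{9d/4}$,
$$\mathbb P(\|E\|>t)\le2\cdot4^d\exp\Big(-\tfrac94\big(d+\log(1/\eta)\big)\Big)\le\eta .$$
When $\|E\|\le t$, Lemma 2 gives $\|\Pi w\|\le\varepsilon\|w\|$ for all admissible $w$. In each case, Lemma 1 now gives the two risk bounds. ∎

### C.5 Proof of Theorem 2

Let $T$ be the symmetric matrix that fixes $\mathcal S_{\rm sp}^\perp$ pointwise and multiplies the $j$th eigenvector of $\Sigma_k$ by $\sqrt{g/\lambda_j(\Sigma_k)}$ for $j\le m$. Then $0\prec T\preceq I$ and $T\Sigma_kT=g\Pi$. Put $F=TET$ and $\gamma=\|F\|$. We claim that every admissible $w$ satisfies
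$$g\,\|\Pi w\|\le2\gamma\|w\|.\tag{2}$$

We may assume $\gamma\le g$ and $w\ne0$. With $A$ as in Section C.2, we have $TAT=g\Pi+F$. Hence
$$T(A+\gamma I)T=g\Pi+\gamma T^2+F\succeq\gamma I+F\succeq0,$$
so $A\succeq-\gamma I$. A unit vector $x\in\ker\Sigma_k$ is fixed by $T$, so $x^\top Ax=x^\top Fx\le\gamma$. The dimension count of Section C.2 now gives $\|Aw\|\le\gamma\|w\|$.

Put $w'=T^{-1}w$, so that $\|w\|\le\|w'\|$. Then
$$g\,\|\Pi w'\|=\|TAw-Fw'\|\le2\gamma\|w'\|.$$
The vectors $w$ and $w'$ have the same component in $\mathcal S_{\rm sp}^\perp$, and $\|\Pi w\|\le\|\Pi w'\|$. Thus $\|\Pi w\|/\|w\|\le\|\Pi w'\|/\|w'\|$, which proves (2).

Finally, $F$ is the covariance error of the vectors $T\delta_i=Tv_i+T\xi_i$. Their signal matrix is $g\Pi$, and their noises are sub-Gaussian with parameter $\sigma$ because $\|T\|\le1$. Lemma 3 does not require isotropy, so it applies to $F$ with $b^2=g+\sigma^2$. Repeat Section C.4 with $F$, $\varepsilon_*$, and (2) in place of $E$, $\varepsilon$, and Lemma 2. ∎

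### C.6 Proof of Corollary 3

On the event of Theorem 2, $\|\Pi(I-P_m)\|\le\varepsilon_*$. Let the columns of $Q$ be an orthonormal basis of $\mathcal S_{\rm sp}$, and put $B=[q_1,\dots,q_m]^\top Q$. Since $B$ is square, $BB^\top$ and $B^\top B$ have the same eigenvalues. Therefore
$$\|P_m(I-\Pi)\|^2=\|I-BB^\top\|=\|I-B^\top B\|=\|\Pi(I-P_m)\|^2,$$
and so $\|P_mw^*\|\le\varepsilon_*\|w^*\|$.

The vector $(I-P_r)w^*$ satisfies the rank-$r$ constraint, and the log loss is 1-Lipschitz in the score. Hence
$$R^{\rm LL}_{\rm train}(w_r)\le R^{\rm LL}_{\rm train}(w^*)+L\|P_rw^*\|\le R^{\rm LL}_{\rm train}(w^*)+L\|(P_r-P_m)w^*\|+L\varepsilon_*\|w^*\| .$$
Applying Theorem 2 to the admissible vector $w_r$ completes the proof. ∎
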